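\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Property}{Property}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Search Time Versus Channel Staleness in Large Random Matching Networks: The Optimal Loss up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler that searches longer finds a better schedule, but for a channel that has changed more. Existing analyses of this tradeoff take the search algorithm as given. We solve it over all distributed algorithms, up to logarithmic factors, for the sum throughput of a large random matching network. In this network, $n\to\infty$ users share $n$ divisible bands, link states are independent Gaussian processes, rates decrease linearly in the squared state, and nodes exchange one round of messages per slot over usable links. Let $k_*$ be the largest $k$ for which the $k$-step prediction error of a link state is at most $k^{-3}$. Suppose that $k_*$ is large and that the mean degree lies between $C\log k_*$ and $k_*$. We prove that every distributed policy loses at least $ck_*^{-3}$ of throughput per user. If link states have mean-square displacement at most one over $k_*$ slots, an explicit policy with frames of about $k_*/2$ slots loses only $O((\log k_*/k_*)^3)$. For Gauss--Markov channels with time constant $\tau$, the optimal loss is therefore $\tau^{-3/4}$ up to logarithmic factors, and a search time of order $\tau^{1/4}$ attains it. The lower bound also holds for indivisible bands, while our policy uses divisibility.
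\end{abstract}

\section{Introduction}

Max-weight scheduling is throughput-optimal \cite{TE}, provided that a Generalized Max-Weight Matching (GMWM) problem is solved for the current channel state. Solving it takes time, and the channel does not wait. Lotfinezhad, Liang and Sousa \cite{LLS} made this search time part of the model. They describe a given algorithm by its efficiency $g(k)$ after $k$ slots of search. Their Dynamic Control Policy (DCP) then tunes the frame length $k$ to balance efficiency against staleness.

The resulting guarantee is relative to the given algorithm and to the use of frames. It leaves open what the finite speed of computation costs in itself. What is the best possible function $g$? Could a scheduler that never restarts, and keeps repairing its schedule with fresh local information, do much better than frames? How should the search time scale with the channel dynamics?

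We answer these questions for the sum throughput of a large random matching network with divisible bands, in which computation proceeds by one round of message exchange per slot. Let $\varepsilon(k)$ be the error of predicting a link state $k$ slots ahead, and let $k_*$ be the largest $k$ with $k^3\varepsilon(k)\le1$. For large $k_*$ and mean degree between $C\log k_*$ and $k_*$, we show that the smallest possible loss per user satisfies
\[
 c\,k_*^{-3}\ \le\ \text{optimal loss}\ \le\ C\,(\log k_*/k_*)^3 .
\]
The upper bound also needs the links to move little during $k_*$ slots. The lower bound allows unlimited memory, local computation and message length. It therefore covers warm starts, intermediate outputs and queue-dependent search times. The upper bound is attained with frames of fixed length.

On a frozen channel, the same analysis shows that the best loss after $k$ rounds is $k^{-3}$ up to logarithmic factors. Worst-case guarantees for matching decay only like $1/k$. For a Gauss--Markov channel with time constant $\tau$, they would suggest a search time $\tau^{1/2}$ and a loss $\tau^{-1/2}$. The correct exponents in our network are $1/4$ and $-3/4$.

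The main idea is that uncertainty makes the problem local. The optimal matching has no finite correlation length. Its average over noise of variance $s$, however, can be computed to high accuracy in about $s^{-1/3}$ rounds, and this averaging costs only $s$. The quantity that governs this convergence rate also measures what no scheduler with stale information can know. This is why the two bounds meet.

Section~\ref{sec:rel} places the result in the literature. Sections~\ref{sec:model} and~\ref{sec:spp} define the network and our policy. Section~\ref{sec:perf} states and discusses the theorems, Section~\ref{sec:case} applies them to two channels, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:rel}

Randomized scheduling attains full throughput at low complexity on static channels \cite{Tas}. Its extension to fading in \cite{ESP} stores a schedule for each channel state. With linear memory, or with carrier sensing, the known guarantees depend on the channel speed \cite{LLS2,YSY}. Capacity regions under prescribed information delays are characterized in \cite{YS}. The closest work is \cite{LLS}, from which we take the question and the frame structure. These works do not determine the best loss over all search algorithms.

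For static matching networks, $O(k)$ rounds per slot give a fraction $k/(k+2)$ of capacity \cite{SBS}. Local approximation of packing problems is studied in \cite{KMW}. Recent results on one or two rounds for random instances appear in \cite{CDG,MBP}.

Our analysis uses the random assignment problem. Aldous \cite{Ald} constructed its limiting solution on an infinite tree and showed that near-optimal matchings are close to the optimum. Bandyopadhyay \cite{Ban} proved that this solution is a function of the costs. Salez and Shah \cite{SS} proved that belief propagation converges in a number of rounds independent of $n$, without giving a rate. Qualitative stability under perturbations is studied in \cite{CR}. From cavity equations and numerics, Aldous and Percus \cite{AP} predicted that changing a fraction $\delta$ of the optimum costs order $\delta^3$; see also \cite{PPR}. We need the lower half of this law for partial and fractional matchings, and prove it as a tool in Lemma~\ref{lem:rigid}, starting from the reduced-cost argument of \cite{Ald}.

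Several other ingredients are borrowed. The two-copy recursion in Lemma~\ref{lem:dist} is that of \cite{Ban}. Smoothing an optimizer by averaging over noise is standard \cite{Ber}, and messages that are probability distributions come from survey propagation \cite{MPZ}. Cube-root scaling also occurs in critical min-plus recursions on trees \cite{AC}. Our contribution is the matching pair of throughput bounds, together with the estimates on the smoothed optimum (Lemmas~\ref{lem:stale} and~\ref{lem:contr}) that produce them.

\section{Network Model}\label{sec:model}

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. We write $\mathcal{CN}(0,s)$ for the circularly symmetric complex Gaussian law of variance $s$.

\subsection{Queueing}

There are $n$ users and $n$ bands, and each band has a controller. Users and controllers are called \emph{nodes}, and every user--band pair is a \emph{link}. In slot $t\in\mathbb Z$, link $e$ has a state $z_e(t)\in\mathbb C$, a cost $\xi_e(t)=|z_e(t)|^2$, and a rate
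\[
 D_e(t)=(d-\xi_e(t))^+ .
\]
The link is ON when $\xi_e(t)<d$. One may read $\xi_e$ as the pointing loss of a narrow beam at high SNR, or as Rayleigh-faded interference with a linearized rate.

A schedule $\mathbf I(t)$ gives the links nonnegative shares that sum to at most one at every node. Thus bands are divisible, as in frequency sharing. Indivisible bands correspond to $I_e\in\{0,1\}$. The queue of user $i$ is served at rate $\sum_{e\ni i}I_e(t)D_e(t)$, and arrivals are independent of the channel.

\subsection{Channel State Process}

The processes $z_e(\cdot)$ are independent copies of a stationary, ergodic, circularly symmetric complex Gaussian process $z(\cdot)$ of variance $n$. Costs are therefore exponential with mean $n$. As $n\to\infty$ with $d$ fixed, a node has $d$ ON links on average, with rates uniform on $[0,d]$. Define the prediction error
\[
 \varepsilon_n(k)=\E\big|z(k)-\E[z(k)\mid z(t),\,t\le0]\big|^2 .
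\]

\begin{Assumption}\label{as1}
We have $\sup_n\E|z(1)-z(0)|^2<\infty$, and $\varepsilon_n(k)$ converges to a limit $\varepsilon(k)$ for each $k$. The integer $k_*=\max\{k\ge1:k^3\varepsilon(k)\le1\}$ exists.
\end{Assumption}

The function $\varepsilon$ is nondecreasing. The next assumption is used only for achievability. It keeps good links ON during a search.

\begin{Assumption}\label{as2}
For all large $n$ and all $|t|\le k_*$, we have $\E|z(t)-z(0)|^2\le1$.
\end{Assumption}

\subsection{Capacity Region and Distributed Policies}

In a \emph{distributed policy}, the nodes know the statistics and may share random coins. Each node observes the past and present states of its own links, and each user observes its queue. In every slot, each node may send one message of any length over each of its ON links. The users then set their shares, which must form a schedule. Memory and local computation are unrestricted.

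The per-user throughput of a policy, and that of instantaneous max-weight matching, are
\[
 \Phi_n=\limsup_{m\to\infty}\frac1{nm}\sum_{t=1}^m\E\sum_eI_e(t)D_e(t),
 \qquad
 \Phi_n^*=\frac1n\,\E\max_{\mathbf I}\sum_eI_eD_e(0).
\]
The \emph{loss} of the policy is $L_n=\Phi_n^*-\Phi_n$.

By symmetry, $(\Phi_n^*,\dots,\Phi_n^*)$ lies on the boundary of the capacity region $\Gamma$. A policy can keep all queues rate-stable at a common arrival rate only if that rate is at most $\Phi_n$. Hence a policy that supports the scaled region $\theta\Gamma$ has $\theta\le1-L_n/\Phi_n^*$.

\section{Smoothed Prediction Policy}\label{sec:spp}

\subsection{Messages Approximating a Smoothed GMWM Problem}

The Smoothed Prediction Policy (SPP) has a frame length $k$ and a smoothing variance $s\le1$. It estimates the probability that each link would be in the optimal matching if independent noise $W\sim\mathcal{CN}(0,s)$ were added to every predicted state. This noise is only a device for the computation and is never sampled.

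We write $dz$ for Lebesgue measure on $\mathbb C$ divided by $\pi$. Set
\[
 H(x)=\frac1{1+e^x},\qquad \omega=e^{-d/20},\qquad
 \chi(z)=(1-\omega)\mathbf 1\{|z|^2\le d/4\}.
\]
A message is the tail function $p(x)=P(Y>x)$ of a real random variable $Y$. For such a function, define
\[
 q[p](z,x)=\E\,p(|z+W|^2-x),\qquad
 K(x)=\exp\Big(-\int(1-\chi(z))\,q[H](z,x)\,dz\Big).
\]

\subsection{Policy and Scheduling}

During the frame $t_0+1,\dots,t_0+k$, the nodes compute the schedules of the next frame. They run the following procedure in parallel for each target slot $t$ of that frame.

\emph{Step 1.} Both ends of link $e$ compute the conditional mean $\hat z_e$ of $z_e(t)$ given the history up to $t_0$. The link is a \emph{candidate} if $|\hat z_e|^2\le d/4$. In each round, a candidate is \emph{heard} if it is ON and a shared coin does not discard it. The coin is biased so that, given $\hat z_e$, the link is heard with probability exactly $1-\omega$. The proof of Theorem~\ref{thm1} shows that this is possible.

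\emph{Step 2.} Initially $p_0^{u\to v}=H$. In round $j=1,\dots,k-2$, the messages $p_{j-1}$ are sent, and node $u$ computes
\begin{equation}\label{eq:bp}
 p_j^{u\to v}(x)=K(x)\prod_{w}\Big(1-q\big[p_{j-1}^{w\to u}\big](\hat z_{uw},x)\Big).
\end{equation}
The product is over the nodes $w\ne v$ for which $uw$ is heard in round $j$.

\emph{Step 3.} In round $k-1$, the ends of each heard link $e=uv$ exchange their last messages and compute
\begin{equation}\label{eq:share}
 \hat x_e=P\big(|\hat z_e+W|^2<Y+Y'\big).
\end{equation}
Here $W,Y,Y'$ are independent, and $Y,Y'$ have tails $p_{k-2}^{u\to v}$ and $p_{k-2}^{v\to u}$. Let $S_u$ be the sum of the values so computed at $u$.

\emph{Step 4.} In round $k$, these sums are exchanged. A link $e=uv$ heard in both of the last two rounds receives $I_e(t)=\hat x_e/\max(1,S_u,S_v)$. All other links receive zero.

The output is always a schedule. SPP ignores the queues and serves all users at the same long-run rate. It therefore keeps every queue whose arrival rate is below $\Phi_n$ rate-stable.

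\section{Performance Analysis}\label{sec:perf}

\subsection{Definitions}

Let $\TT$ be an infinite tree with root $o$. The edges from each vertex to its children carry the points $\hat z_e$ of an independent Poisson process on $\mathbb C$ with intensity $dz$. Add independent marks $W_e\sim\mathcal{CN}(0,s)$ and set $\xi_e=|\hat z_e+W_e|^2$.

By translation invariance, the points $\hat z_e+W_e$ again form such Poisson processes, with independent marks $W_e$. The costs at each vertex thus form a unit-rate Poisson process on $(0,\infty)$. This is the Poisson weighted infinite tree. We use the following published facts.

\begin{Property}[\cite{Ald,Ban}; see also {\cite[Thm.~6.1]{SS}}]\label{p1}
There is a measurable function $X$ of the rooted tree and its costs, with tail $H$, that has the following properties. Let $X_{u\to v}$ be its value on the component of $u$, rooted at $u$, after the edge $uv$ is removed. Then
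\[
 X_{u\to v}=\min_{w\sim u,\ w\ne v}(\xi_{uw}-X_{w\to u}).
\]
The edges with $\xi_{uv}<X_{u\to v}+X_{v\to u}$ form a perfect matching $M$. The mate $M(u)$ minimizes $\xi_{uw}-X_{w\to u}$ over all neighbors $w$, and $\E\,\xi_{oM(o)}=\zeta(2)=\pi^2/6$.

Let $M_n$ be the minimum-cost perfect matching of the finite network. The network with its costs and $M_n$ converges locally in law to $\TT$ with its costs and $M$. The mean cost per user converges to $\zeta(2)$.
\end{Property}

Since $M$ is a function of the costs, this convergence holds jointly with any further marks. Indeed, in every subsequential limit the matching must equal that function of the costs. Property~\ref{p1} also gives
\begin{equation}\label{eq:bench}
 \liminf_n\Phi_n^*\ge d-\zeta(2).
\end{equation}
A random partial matching of $\TT$ is \emph{invariant} if the marked tree satisfies the mass transport principle. Local limits of finite networks rooted at a uniform node have this property \cite{AL}. Expected sums over edges and paths of $\TT$ are evaluated by Mecke's formula.

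\subsection{Auxiliary Functions and Their Properties}

Put $F=1-H$, $f=HF=F'$ and $Tg(x)=\int_{-x}^\infty g$. Direct integration gives
\begin{equation}\label{eq:id}
 TH=-\log H,\qquad Tf=F,\qquad \int f\,Tg=\int Fg .
\end{equation}
If $\psi$ is nonincreasing, its average under $f$ on $(-x,\infty)$ is at most its average on $\mathbb R$. That is,
\begin{equation}\label{eq:cheb}
 T(f\psi)\le F\int f\psi .
\end{equation}

Given a $\sigma$-field $\G$, let $p(x)=P(X>x\mid\G)$. The \emph{uncertainty profile} and the \emph{uncertainty} of $\G$ are
\[
 g(x)=\E\big[p(x)(1-p(x))\big],\qquad a=\int Fg .
\]
By concavity, $g\le f$, and so $Tg\le1$. We call $g$ \emph{regular} if $g/H$ is nondecreasing.

\begin{Property}\label{p2}
A regular profile satisfies $\int f\,(Tg-1+e^{-Tg})\le9a^2$.
\end{Property}

To see this, note that $a=\int f\,(g/H)\ge g(0)$, so $g\le2a$ on $(-\infty,0]$. Also $\int_0^\infty g\le2a$. Hence $Tg(x)\le2a(1+x^+)$. Now use $y-1+e^{-y}\le y^2/2$ and $\int f(x)(1+x^+)^2dx=1+2\log2+\pi^2/6<9/2$.

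\subsection{Main Theorems on the Optimal Loss}

\begin{Theorem}\label{thm1}
There are absolute constants $c,C>0$ with the following property. Let Assumption~\ref{as1} hold, with $k_*\ge C$ and $d\ge C\log k_*$.
\begin{itemize}
\item[(a)] Every sequence of distributed policies has $\liminf_nL_n\ge c\,k_*^{-3}$.
\item[(b)] Suppose also that Assumption~\ref{as2} holds and that $d\le k_*$. Then SPP with $k=\lfloor k_*/2\rfloor$ and a suitable $s$ has
\[
 \limsup_nL_n\le C(\log k_*/k_*)^3 .
\]
\end{itemize}
\end{Theorem}

The second theorem isolates the two sides of the tradeoff. Part (a) gives the best time-efficiency function. Part (b) gives the speed at which an optimal schedule ages.

\begin{Theorem}\label{thm2}
There are absolute constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(a)] Freeze the channel and allow $k$ rounds of messages before a schedule is output. Let $k\ge C$ and $C\log k\le d\le k$. As $n\to\infty$, every algorithm loses at least $ck^{-3}$ per user, and the procedure of SPP loses at most $C(\log k/k)^3$.
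\item[(b)] Consider the Gauss--Markov channel \eqref{eq:gm} below, and let $1\le k\le\tau$. The expected fraction of users whose mates in $M_n$ differ between slots $0$ and $k$ converges to a limit between $c(k/\tau)^{1/3}$ and $C(k/\tau)^{1/3}$.
\end{itemize}
\end{Theorem}

Both theorems are proved in Appendix~\ref{app:thm}.

\subsection{Discussion}

\subsubsection{Intuition for the exponents}
This paragraph is heuristic. A change of cost travels along one alternating path, without growing or decaying. Two instances whose messages differ by $a$ follow the same path for about $1/a$ steps. Over these steps, noise of variance $s$ per link builds up a difference of $\sqrt{s/a}$. Equating this with $a$ gives $a\approx s^{1/3}$ and a range of $s^{-1/3}$. A search of $k$ rounds can thus afford $s\approx k^{-3}$, and staleness adds $\varepsilon(k)$ to the loss.

\subsubsection{Frames versus continuous tracking}
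A node can know nearby links almost without delay, and frames discard this information. Under the hypotheses of Theorem~\ref{thm1}(b), using it reduces the loss by at most a factor $O(\log^3k_*)$. The same holds for every way of tuning the search time, including DCP applied to any distributed algorithm.

\subsubsection{Tightness and scope}
A factor $\log^3k_*$ separates our bounds. They concern the symmetric direction of $\Gamma$, with $n\to\infty$ taken first. The condition $d\ge C\log k_*$ places the network in the regime where nearly every user is matched. Since $\Phi_n^*$ is of order $d$, the relative loss is smaller by a factor $d$. Part (a) applies to indivisible bands, but we do not prove part (b) for them.

\subsubsection{Distributed implementation}
SPP needs no global quantity and no knowledge of arrival rates. It does use the channel statistics. Its messages are real functions, and we do not study their quantization.

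\section{Case Studies}\label{sec:case}

In both examples, $\tau$ is large and $C\log k_*\le d\le k_*$.

The first example is the Gauss--Markov channel
\begin{equation}\label{eq:gm}
 z(t+1)=\rho_nz(t)+w(t+1),\qquad \rho_n^2=1-\frac1{n\tau},
\end{equation}
with independent $w(t)\sim\mathcal{CN}(0,1/\tau)$. The cost of a good link changes by order one in $\tau$ slots. Both $\varepsilon_n(k)$ and $\E|z(k)-z(0)|^2$ tend to $k/\tau$. So both assumptions hold, with $k_*=\lfloor\tau^{1/4}\rfloor$, and the optimal loss lies between $c\,\tau^{-3/4}$ and $C\tau^{-3/4}\log^3\tau$.

The second example is a smoother channel:
\[
 z(t+1)=\rho_nz(t)+u(t+1),\qquad u(t+1)=(1-1/\tau)\,u(t)+w(t+1).
\]
Here the $w(t)\sim\mathcal{CN}(0,\tau^{-3})$ are independent, and $\rho_n=1-O(1/n)$ is chosen to give variance $n$. The past of $z$ determines that of $w$, so
\[
 \varepsilon(k)=\tau^{-3}\sum_{j=1}^k\Big(\sum_{i=0}^{j-1}(1-1/\tau)^i\Big)^2,
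\]
which has order $(k/\tau)^3$ for $k\le\tau$. Also $\E|z(t)-z(0)|^2\le t^2/\tau^2+o(1)$. Both assumptions hold, and $k_*$ has order $\tau^{1/2}$. The optimal loss lies between $c\,\tau^{-3/2}$ and $C\tau^{-3/2}\log^3\tau$. On the same time scale, the smoother channel supports a much longer search and a much smaller loss.

\section{Conclusion}\label{sec:con}

For the random matching network studied here, and under the conditions of Theorem~\ref{thm1}, the cost of finite search speed is set by the equation $k^3\varepsilon(k)\approx1$. Its solution gives a near-optimal search time, and its inverse cube gives the unavoidable loss up to logarithmic factors. It remains open whether the logarithms can be removed, and whether the same loss can be attained with indivisible bands.

\appendices

\section{Proofs of Theorems~\ref{thm1} and~\ref{thm2}}\label{app:thm}

The proofs use the four lemmas of Appendix~\ref{app:lem}.

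\begin{proof}[Proof of Theorem~\ref{thm1}(a)]
Put $k=k_*+1$, so that $\varepsilon(k)>k^{-3}$. For each $n$, choose a slot $t$ whose expected per-user throughput is at least $\Phi_n-1/n$. We may assume that OFF links receive no share. Let $M_n$ be the minimum-cost matching in slot $t$. We show that a fraction $c/k$ of the schedule lies outside $M_n$.

Write $z_e(t)=\hat z_e+W_e$, where $\hat z_e$ is the prediction from the history up to $t-k$. The innovations $W_e\sim\mathcal{CN}(0,\varepsilon_n(k))$ are independent of one another and of that history.

Fix a user $i$ and a large $\Lambda$. Let $B$ be the set of nodes within $k$ hops of $i$ in the graph $\{e:|\hat z_e|^2\le\Lambda\}$. Let $\mathcal K$ be generated by the channel history of the whole network up to $t-k$, all arrivals and coins, and the trajectories of all links that meet $B$. Since $B$ is determined by the history, the innovations of the other links keep their joint law given $\mathcal K$.

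Call a link \emph{bad} if $|\hat z_e|^2>\Lambda$ and it is ON in some slot $t'\in(t-k,t]$. Let $\mathcal E\in\mathcal K$ be the event that a bad link meets $B$. Messages travel one hop per slot. Outside $\mathcal E$, the shares of user $i$ in slot $t$ are therefore determined by $\mathcal K$.

By Assumption~\ref{as1}, the variance of $\hat z_e-z_e(t')$ is bounded in $n$. Given a value of $z_e(t')$ with $|z_e(t')|^2<d$, this difference is Gaussian with bounded mean and variance. For large $\Lambda$, a link is thus bad with probability at most $(kd/n)e^{-c'\Lambda}$, where $c'>0$ does not depend on $n$ or $\Lambda$. A union bound over paths gives
\[
 \limsup_nP(\mathcal E)\le(k+1)(2\Lambda)^k\,kd\,e^{-c'\Lambda},
\]
which tends to zero as $\Lambda\to\infty$.

Redraw the innovations of the links that do not meet $B$, and let $M_n'$ be the new optimum. Given $\mathcal K$, the matchings $M_n$ and $M_n'$ are independent and identically distributed. Every probability vector $(\pi_j)$ satisfies $1-\max_j\pi_j\ge\frac12(1-\sum_j\pi_j^2)$. Applying this to the conditional law of $M_n(i)$ gives
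\begin{equation}\label{eq:mis}
 1-\E\,I_{iM_n(i)}(t)\ge\tfrac12P\big(M_n(i)\ne M_n'(i)\big)-P(\mathcal E).
\end{equation}

By Property~\ref{p1}, the probability on the right converges to its counterpart on $\TT$ with $s=\varepsilon(k)$. There, the two copies share all the predictions $\hat z_e$, and they share noises only within the first $k+1$ generations. Lemmas~\ref{lem:stale} and~\ref{lem:dist} bound this counterpart below by
\[
 \frac1{1/a(\varepsilon(k))+18k}\ge\frac ck .
\]
The right side of \eqref{eq:mis} does not depend on $i$ or $t$. Letting $n\to\infty$ and then $\Lambda\to\infty$, we obtain
\[
 \liminf_n\Big(1-\frac1n\sum_i\E\,I_{iM_n(i)}(t)\Big)\ge\frac ck .
\]
Lemma~\ref{lem:rigid} and \eqref{eq:bench} now give $\liminf_nL_n\ge ck^{-3}-Ce^{-d/3}$. The hypotheses on $d$ and $k_*$ make the last term negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(b)]
Fix a target slot $t$. Its lag $t-t_0$ is at most $2k\le k_*$.

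\emph{Step 1 of SPP is well defined.} Let $t'$ be a slot of the search frame. By Assumption~\ref{as2}, both $z_e(t')-z_e(t)$ and $z_e(t)-\hat z_e$ have variance at most one. So $z_e(t')-\hat z_e$ has variance at most four. Given $\hat z_e$ with $|\hat z_e|^2\le d/4$, this difference is Gaussian with mean $o(1)$ and variance at most four. The link is OFF only if the difference has modulus at least $\sqrt d/2$. For large $n$, this has probability at most $e^{-d/16+o(1)}\le\omega$.

\emph{The target on the tree.} On $\TT$ with smoothing variance $s$, let $x_e=P(e\in M\mid\hat z)$, where $\hat z$ denotes all the predictions. These values sum to one at every vertex. The noises are independent of the points $\hat z_e+W_e$, which determine $M$. Hence
\begin{equation}\label{eq:cost}
 \E\sum_{e\ni o}x_e|\hat z_e|^2=\E\,|\hat z_{oM(o)}|^2=\zeta(2)+s .
\end{equation}
Define $\hat x_e$ by \eqref{eq:share} on all candidates, and as zero on other links. Lemma~\ref{lem:contr} gives
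\[
 \E\sum_{e\ni o}|\hat x_e-x_e|\le\Delta:=C\sqrt{d\,\big(e^{-(k-2)a(s)}+ke^{-d/32}\big)} .
\]
Take $s=(C_1\log k/k)^3$, with $C_1$ so large that Lemma~\ref{lem:stale} gives $(k-2)a(s)\ge10\log k$. For large $k$ we have $s\le1$. Since $C\log k\le d\le3k$, we also have $d\Delta\le Ck^{-3}$.

\emph{Transfer to the finite network.} Fix $\eta>0$. By martingale convergence, there is a function $\bar x_e\in[0,1]$ with $\E\sum_{e\ni o}|x_e-\bar x_e|\le\eta$ that is local in the following sense. It depends only on links of bounded $|\hat z|$ within a bounded distance of $e$, and it vanishes when $|\hat z_e|$ is large. Evaluate it in the finite network, as zero if the relevant neighborhood is not a tree. Write $\|y\|=\limsup_nn^{-1}\E\sum_e|y_e|$.

Neighborhoods of this kind converge in total variation to those of $\TT$. In a tree neighborhood, each link enters the computation of $\hat x_e$ in only one round. Given the predictions, the relevant hearing events are therefore independent, with probabilities $\chi(\hat z)$. It follows that $\|\hat x-\bar x\|\le\Delta+\eta$, and that $\limsup_n\E(S_u-1)^+\le\Delta+2\eta$.

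The division in Step 4 removes total share at most $\sum_u(S_u-1)^+$. Links missed in the last two rounds add at most $2\omega\|\bar x\|$ to the error, and $\omega\le C\Delta$. Thus
\[
 \|\mathbf I(t)-\bar x\|\le C(\Delta+\eta).
\]

\emph{Throughput.} Rates lie in $[0,d]$, and
\[
 \E[D_e(t)\mid\hat z]\ge\big(d-|\hat z_e|^2-\varepsilon_n(2k)\big)^+ .
\]
Replace $\mathbf I(t)$ by $\bar x$, pass to the tree, and replace $\bar x$ by $x$. Using \eqref{eq:cost} and letting $\eta\to0$, we obtain
\[
 \liminf_n\Phi_n\ge d-\zeta(2)-s-\varepsilon(2k)-Cd\Delta .
\]
Lemma~\ref{lem:rigid} gives $\limsup_n\Phi_n^*\le d-\zeta(2)+Ce^{-d/3}$. Since $\varepsilon(2k)\le k_*^{-3}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
(a) For the upper bound, repeat the preceding proof with $\hat z_e=z_e$ and zero prediction error.

For the lower bound, the shares of a user depend only on the coins and on the links that meet its $k$-hop neighborhood in the ON graph. Given these, the other costs are independent with their original law. Redraw them to obtain $M_n'$. Then \eqref{eq:mis} holds with $\mathcal E$ empty. In the limit, Lemma~\ref{lem:dist} with trivial $\G_0$ bounds the disagreement probability below by $1/(2+18k)$. Apply Lemma~\ref{lem:rigid} and \eqref{eq:bench}.

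(b) The pair $(z_e(0),z_e(k))$ has the same local limit as $(\hat z_e+W_e,\hat z_e+W_e')$, with independent noises of variance $s=k/(2\tau)$. The expected fraction therefore converges to $\delta=P(M(o)\ne M'(o))$, where $M'$ is the matching defined by $W'$. Lemmas~\ref{lem:stale} and~\ref{lem:dist} give $\delta\ge a(s)\ge cs^{1/3}$.

As in \eqref{eq:cost}, the mean cost of $M'$ under the costs $\xi$ is $\zeta(2)+2s$. Delete its edges of cost at least $d$. This cannot decrease its disagreement with $M$, and leaves throughput at least $d-\zeta(2)-2s$. Lemma~\ref{lem:rigid} gives $2s\ge c\delta^3-Ce^{-d/3}$. Let $d\to\infty$.
\end{proof}

\section{Lemmas}\label{app:lem}

\begin{Lemma}[Uncertainty due to staleness]\label{lem:stale}
Let $\G$ be generated by all the predictions on $\TT$, and let $a(s)$ be its uncertainty. Its profile has the form $g=H(1-e^{-\beta})$ with $\beta$ nondecreasing, so it is regular. Moreover,
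\[
 a(s)\ge c\min(s,1)^{1/3}.
\]
\end{Lemma}

\begin{proof}
Let $p(x)=P(X>x\mid\G)$ and $q=q[p]$. Property~\ref{p1} gives $p(x)=\prod_i(1-q[p_i](\hat z_i,x))$, where the $p_i$ are independent copies of $p$ attached to the children of the root. We have $\int\E q\,dz=TH=-\log H$. The Poisson product formula then yields
\begin{equation}\label{eq:p2}
 \E p^2=H^2\exp\Big(\int\E q^2\,dz\Big)=He^{-\beta},\qquad
 \beta(x)=\int\E[q(1-q)]\,dz .
\end{equation}
Thus $g=H-\E p^2=H(1-e^{-\beta})$.

\emph{Monotonicity.} Let $X,X'$ be conditionally independent copies of $X$ given $\G$, and let $W,W'$ be independent noises. Then $\pi\beta(x)$ is the expected area of
\[
 \{z:|z+W|^2\le x+X\}\setminus\{z:|z+W'|^2\le x+X'\}.
\]
This is a difference of two discs. Its area is continuous in $x$, and the area of each nonempty disc grows at rate $\pi$.

If the circles cross, the area of the intersection grows at rate $\theta+\theta'$, where $2\theta$ and $2\theta'$ are the angles subtended by its two arcs. Now $\theta$ and $\theta'$ are two angles of the triangle formed by the centers and a crossing point, so $\theta+\theta'\le\pi$. If the circles do not cross, the area of the difference grows at rate $0$ or $\pi$. In all cases it is nondecreasing, and so is $\beta$.

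\emph{A balance equation.} We have $q(1-q)=\E_W[p(1-p)]+\operatorname{Var}_W(p)$, with $p$ evaluated at $|z+W|^2-x$. Hence $\beta=Tg+N$, where
\[
 N(x)=\frac12\iint\E\big(p(\xi-x)-p(\xi'-x)\big)^2\,\nu(\xi,\xi')\,d\xi\,d\xi' .
\]
Here $\nu$ is the joint intensity of $|z+W|^2$ and $|z+W'|^2$. It is the Rician kernel
\[
 \nu(\xi,\xi')=\frac1{2s}\,e^{-(\xi+\xi')/(2s)}\,\mathrm I_0\big(\sqrt{\xi\xi'}/s\big).
\]
Write $a=a(s)$. By \eqref{eq:id}, $a$ equals both $\int f(1-e^{-\beta})$ and $\int f\,Tg$. Subtracting $\int f(1-e^{-Tg})$ from both expressions and using Property~\ref{p2}, we get
\begin{equation}\label{eq:bal}
 \int fe^{-Tg}(1-e^{-N})=\int f\,(Tg-1+e^{-Tg})\le9a^2 .
\end{equation}

\emph{A lower bound on $N$.} Revealing an independent part of the noise reduces the uncertainty, so $a(s)$ is nondecreasing in $s$. We may therefore assume $\sigma:=\sqrt s\le1/8$. We may also assume $a\le1/352$, since otherwise there is nothing to prove.

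For $u\in[\sigma,2\sigma]$, put $J(u)=\int_0^1\E(p(y)-p(y+u))^2dy$. Let $b$ be the least positive integer with $w:=bu\ge88a$. Then $w\le88a+2\sigma\le1/2$.

For $1\ge\alpha\ge\alpha'\ge0$, we have
\[
 (\alpha-\alpha')^2\ge(\alpha-\alpha')-\alpha(1-\alpha)-\alpha'(1-\alpha').
\]
Split an increment of $p$ over length $w$ into $b$ increments of length $u$. The Cauchy--Schwarz inequality and the last display give
\[
 b^2J(u)\ge\int_0^{1/2}\E\big(p(y)-p(y+w)\big)^2dy
 \ge\frac{f(1)}2w-2\int_0^1g\ge\frac w{11}-4a\ge\frac w{22}.
\]
Thus $J(u)\ge u^2/(22w)\ge cs/(a+\sigma)$.

Since $\mathrm I_0(y)\ge ce^y/\sqrt y$ for $y\ge1$, we have $\nu(\xi,\xi+u)\ge c/\sigma$ for $\xi\in[2,4]$ and $u\in[\sigma,2\sigma]$. It follows that $N(x)\ge cs/(a+\sigma)$ for $x\in[2,3]$. Insert this in \eqref{eq:bal}, using $Tg\le1$ and $s/(a+\sigma)\le1$. The result is $a^2(a+\sqrt s)\ge cs$, which implies $a\ge cs^{1/3}$.
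\end{proof}

\begin{Lemma}[Uncertainty due to distance]\label{lem:dist}
Let $\G_0$ be either trivial or generated by all the predictions. Let $\G_j$ also reveal $(\hat z_e,W_e)$ on the first $j$ generations, and let $a_j$ be its uncertainty. Then $a_0$ is $1/2$ or $a(s)$, respectively, and
\[
 1/a_j\le1/a_0+18j .
\]
Suppose that $\G\subseteq\G_{j+1}$ contains the predictions on the edges at $o$. If $M,M'$ are conditionally independent copies of $M$ given $\G$, then $P(M(o)\ne M'(o))\ge a_j$.
\end{Lemma}

\begin{proof}
Let $p_j$ and $g_j$ be the conditional tail and the profile of $\G_j$. The profile $g_0$ is regular: it equals $f$ in the trivial case, and Lemma~\ref{lem:stale} covers the other case.

For fixed $x$, almost surely $p_{j+1}(x)=\prod_i(1-p_{j,i}(\xi_i-x))$. The Poisson product formula gives $\E p_{j+1}^2=\exp(-TH-Tg_j)$. Hence
\[
 g_{j+1}=H(1-e^{-Tg_j}),
\]
which is again regular, and $a_{j+1}=\int f(1-e^{-Tg_j})$. By \eqref{eq:id} and Property~\ref{p2}, $a_{j+1}\ge a_j-9a_j^2$. Since $Tg_j\le1$, also $a_{j+1}\ge a_j/2$. Together these give $1/a_{j+1}-1/a_j\le18$.

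For the last claim, observe that
\[
 P(M(o)\ne M'(o))=\E\sum_{v\sim o}\operatorname{Var}\big(\mathbf 1\{ov\in M\}\mid\G\big).
\]
The expectation of each term can only decrease if we condition on $\G_{j+1}$ and $X_{o\to v}$ instead. The conditional probability of $ov\in M$ is then $p_j(\xi_{ov}-X_{o\to v})$, with $p_j$ computed in the subtree of $v$. By Mecke's formula, the expected sum becomes $\int f\,Tg_j=a_j$.
\end{proof}

\begin{Lemma}[The smoothed optimum is local]\label{lem:contr}
Let $s\le1$. On $\TT$, let each edge be heard independently with probability $\chi(\hat z_e)$, independently of the noises. Compute $\hat x_e$ on the candidates by $j\ge1$ iterations of \eqref{eq:bp} followed by \eqref{eq:share}, and set $\hat x_e=0$ elsewhere. With $x_e=P(e\in M\mid\hat z)$,
\[
 \E\sum_{e\ni o}|\hat x_e-x_e|\le C\sqrt{d\,\big(e^{-ja(s)}+je^{-d/32}\big)} .
\]
\end{Lemma}

\begin{proof}
Let $p,q,\beta$ be as in Lemma~\ref{lem:stale}, and write $a=a(s)$. The unheard edges at a vertex form an independent Poisson process, and $K$ is exactly their expected contribution to $p$. By induction, the message $p_j$ of \eqref{eq:bp} is the conditional expectation of $p$ given the heard component of the root, up to depth $j$, with its predictions.

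Put $q_j=q[p_j]$ and $\Delta_j=\E(p-p_j)^2=\E p^2-\E p_j^2$. The Poisson product formula gives
\[
 \E p_{j+1}^2=H^2\exp\Big(\int\chi\,\E q_j^2\,dz\Big).
\]
Compare this with \eqref{eq:p2}, using $1-e^{-y}\le y$ and $\E q^2-\E q_j^2=\E(q-q_j)^2$. We obtain
\[
 \Delta_{j+1}\le He^{-\beta}\Big(\int\E(q-q_j)^2dz+\int(1-\chi)\E q_j^2\,dz\Big)
 \le He^{-\beta}\,T\Delta_j+Hm .
\]
Here $m(x)=\int(1-\chi(z))\,q[H](z,x)\,dz$, and the last step uses Jensen's inequality and $q_j^2\le q_j$.

Let $\mathcal D_j=\int F\Delta_j$. Since $e^{-\beta}$ is nonincreasing and $\int fe^{-\beta}=1-a$, inequality \eqref{eq:cheb} gives
\[
 \int fe^{-\beta}\,T\Delta_j=\int\Delta_j\,T(fe^{-\beta})\le(1-a)\mathcal D_j .
\]
Therefore $\mathcal D_{j+1}\le(1-a)\mathcal D_j+\omega'$, where $\omega'=\int fm$.

By Mecke's formula, $\omega'$ is the probability that the edge $oM(o)$ is not heard. The cost of this edge has density $P(X+X'>\xi)\le Ce^{-\xi/2}$, where $X,X'$ are independent with tail $H$. Also $|\hat z|^2\le2\xi+2|W|^2$. Hence
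\[
 \omega'\le\omega+P(\xi_{oM(o)}>d/16)+P(|W|^2>d/16)\le Ce^{-d/32}.
\]
As $\mathcal D_0\le1$, we conclude that $\mathcal D_j\le e^{-ja}+j\omega'$.

The value $x_e$ is given by \eqref{eq:share} with the exact tails $p$ on both sides of $e$. Replace these by $p_j$ one side at a time. By Jensen's inequality, the square of each change is at most the mean of $(p-p_j)^2(|\hat z_e+W|^2-Y)$, where $Y$ is drawn from the message on the other side. Unconditionally, $Y$ has tail $H$ and is independent of the side being changed. Summed over the edges at $o$, each squared change thus has expectation at most $\int f\,T\Delta_j=\mathcal D_j$.

The root has $d/4$ candidates on average. By Cauchy--Schwarz, they contribute at most $\sqrt{d\,\mathcal D_j}$ to the error. The other edges contribute at most $\omega'$.
\end{proof}

\begin{Lemma}[Cost of disagreement]\label{lem:rigid}
Let $d\ge1$, and let $\mu$ be an invariant partial matching of $\TT$ that uses only edges of cost below $d$. Put $\Phi=\E[d-\xi_{o\mu(o)};\ o\text{ matched}]$. Let $\delta$ be the probability that the edge $oM(o)$ is not in $\mu$. Then
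\begin{equation}\label{eq:rigid}
 d-\zeta(2)-\Phi\ge c\delta^3-Ce^{-d/3}.
\end{equation}
For any sequence of random schedules supported on ON links, \eqref{eq:rigid} also holds for every joint limit point $(\Phi,\delta)$ of the per-user throughput and of $1-\frac1n\sum_i\E\,I_{iM_n(i)}$.
\end{Lemma}

\begin{proof}
The second claim follows from the first. By Birkhoff's theorem, a schedule is a mixture of partial matchings. Sample one, root the network at a uniform node, and pass to a local limit along a subsequence. Both quantities are expectations of bounded local functions, so they pass to the limit.

\emph{Reduced costs.} Let $m_v\le m_v'$ be the two smallest values of $\xi_{vw}-X_{w\to v}$ over the neighbors $w$ of $v$. Put
\[
 y_v=\tfrac12(m_v+m_v'),\qquad \gamma_v=m_v'-m_v,\qquad r_{vw}=\xi_{vw}-y_v-y_w .
\]
The message $X_{v\to w}$ equals $m_v'$ if $w=M(v)$, and $m_v$ otherwise. For $vw\in M$, it follows that $\xi_{vw}=m_v+m_w'=m_w+m_v'$. So $r_{vw}=0$ and $\gamma_v=\gamma_w$ on $M$.

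For $vw\notin M$, the number $R_{vw}=\xi_{vw}-m_w-m_v'$ is nonnegative. Moreover $R_{vw}+R_{wv}=2r_{vw}$ and $R_{vw}-R_{wv}=\gamma_w-\gamma_v$. Hence
\begin{equation}\label{eq:R}
 0\le R_{vw}\le2r_{vw},\qquad |\gamma_v-\gamma_w|\le2r_{vw}.
\end{equation}

The values $\xi_{ow}-X_{w\to o}$ form a Poisson process of intensity $F(x)\,dx$. Consequently $y_o$ is integrable, $P(m_o'>x)\le(2+x)e^{-x}$ for $x\ge0$, and
\[
 P(\gamma_o>\eta)=\varphi(\eta):=\int F(x)H(x+\eta)\,dx=\frac{\eta}{e^\eta-1}\le e^{-\eta/2}.
\]
In particular, $\gamma_o$ has density at most $1/2$.

Let $u=P(o\text{ unmatched})$ and $\bar r=\E[r_{o\mu(o)};\ o\text{ matched}]$. Mass transport along $M$ gives $\zeta(2)=2\E y_o$. Mass transport along $\mu$ then gives
\begin{equation}\label{eq:excess}
 d-\zeta(2)-\Phi=\bar r+\E[d-2y_o;\ o\text{ unmatched}]\ge\bar r+u-Ce^{-d/3},
\end{equation}
where we used $\E(2y_o+1-d)^+\le Ce^{-d/3}$.

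\emph{Alternating paths.} Fix $\ell\ge2$. Let $\mathcal A$ be the event that some descending path $o=v_0,w_0,v_1,\dots,w_{\ell-1},v_\ell$ has $v_jw_j\in M$ for all $j<\ell$ and $\sum_jr_{w_jv_{j+1}}\le1/\ell$.

If $oM(o)\notin\mu$, set $w_j=M(v_j)$ and $v_{j+1}=\mu(w_j)$ for as long as possible. This path does not backtrack, so it descends. Each map $o\mapsto w_j$ is injective on its domain. By mass transport, the path stops early with probability at most $\ell u$, and its expected total reduced cost is at most $\ell\bar r$. Markov's inequality gives
\begin{equation}\label{eq:delta}
 \delta\le P(\mathcal A)+\ell u+\ell^2\bar r .
\end{equation}

\emph{A first-moment bound.} We show that $P(\mathcal A)\le C/\ell$. For an integer $i\ge0$, let $U=[i/\ell,(i+1)/\ell)$ and $\eta=(i-2)^+/\ell$. On $\mathcal A\cap\{\gamma_o\in U\}$, inequality \eqref{eq:R} gives $\gamma_{v_j}\ge\eta$ along the path, and $\sum_jR_{w_jv_{j+1}}\le2/\ell$.

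At a nonterminal vertex $v$ of any descending path, let $A_v$ be the value $\xi_{vw}-X_{w\to v}$ of the next vertex $w$. Let $Z_v$ be the minimum of these values over the other children. The upward message of $v$ is $\min(A_v,Z_v)$. On the path above, we have
\[
 Z_o-A_o=\gamma_o,\qquad Z_{v_j}\ge A_{v_j}+\eta,\qquad R_{w_jv_{j+1}}=(A_{w_j}-Z_{w_j})^+ .
\]
Therefore $P(\mathcal A,\gamma_o\in U)$ is at most
\[
 e^2\,\E\sum_{\text{paths}}\mathbf 1\{Z_o-A_o\in U\}
 \prod_{j=1}^{\ell-1}\mathbf 1\{Z_{v_j}\ge A_{v_j}+\eta\}
 \prod_{j=0}^{\ell-1}e^{-\ell(A_{w_j}-Z_{w_j})^+}.
\]

By Mecke's formula, the costs on the path are integrated against Lebesgue measure. The $Z$'s and the message of $v_\ell$ are independent with density $f$. We integrate from the bottom up. If an upward message has weighted density $\phi$, then $A$ at the parent has weighted density $T\phi$.

Suppose $A_{w_j}$ has weighted density at most $\kappa F$. This holds for $j=\ell-1$ with $\kappa=1$. The message of $w_j$ then has weighted density at most
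\[
 \kappa F(x)H(x)+\kappa f(x)\int_x^\infty e^{-\ell(\alpha-x)}\,d\alpha=\kappa(1+1/\ell)f(x).
\]
So $A_{v_j}$ has weighted density at most $\kappa(1+1/\ell)F$. For $j\ge1$, the message of $v_j$ has weighted density at most $\kappa(1+1/\ell)F(x)H(x+\eta)$. The ratio $H(x+\eta)/H(x)$ is nonincreasing. By \eqref{eq:cheb}, $A_{w_{j-1}}$ therefore has weighted density at most $\kappa(1+1/\ell)\varphi(\eta)F$.

At the root, $\int F(\alpha)P(Z_o-\alpha\in U)\,d\alpha=P(\gamma_o\in U)\le1/(2\ell)$. Altogether,
\[
 P(\mathcal A,\gamma_o\in U)\le\frac{e^2(1+1/\ell)^\ell\,\varphi(\eta)^{\ell-1}}{2\ell}
 \le\frac{e^3}{2\ell}\,e^{-(i-2)^+/4}.
\]
Summing over $i$ gives $P(\mathcal A)\le C_2/\ell$, for an absolute constant $C_2\ge1$.

If $\delta>0$, take $\ell=\lceil2C_2/\delta\rceil$ in \eqref{eq:delta}. This gives $\bar r+u\ge c\delta^3$, and \eqref{eq:excess} completes the proof.
\end{proof}

\begin{thebibliography}{99}
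\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, 1992.
\bibitem{LLS} M. Lotfinezhad, B. Liang, and E. S. Sousa, ``Dynamic control of tunable sub-optimal algorithms for scheduling of time-varying wireless networks,'' arXiv preprint, March 2009.
\bibitem{Tas} L. Tassiulas, ``Linear complexity algorithms for maximum throughput in radio networks and input queued switches,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{ESP} A. Eryilmaz, R. Srikant, and J. R. Perkins, ``Stable scheduling policies for fading wireless channels,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, 2005.
\bibitem{LLS2} M. Lotfinezhad, B. Liang, and E. S. Sousa, ``On stability region and delay performance of linear-memory randomized scheduling for time-varying networks,'' arXiv:0903.0604.
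\bibitem{YSY} S.-Y. Yun, J. Shin, and Y. Yi, ``CSMA over time-varying channels: optimality, uniqueness and limited backoff rate,'' arXiv:1306.2009.
\bibitem{YS} L. Ying and S. Shakkottai, ``On throughput optimality with delayed network-state information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{SBS} S. Sanghavi, L. Bui, and R. Srikant, ``Distributed link scheduling with constant overhead,'' in \emph{Proc. ACM SIGMETRICS}, 2007.
\bibitem{KMW} F. Kuhn, T. Moscibroda, and R. Wattenhofer, ``The price of being near-sighted,'' in \emph{Proc. SODA}, 2006.
\bibitem{CDG} K. Censor-Hillel, A. Dudeja, and G. Giakkoupis, ``Distributed stochastic graph algorithms,'' arXiv:2605.21248.
\bibitem{MBP} M. Mohanty \emph{et al.}, ``Bipartite matching under communication constraints,'' arXiv:2604.10744.
\bibitem{Ald} D. Aldous, ``The $\zeta(2)$ limit in the random assignment problem,'' \emph{Random Struct. Algorithms}, vol.~18, pp.~381--418, 2001.
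\bibitem{Ban} A. Bandyopadhyay, ``Bivariate uniqueness and endogeny for the logistic recursive distributional equation,'' arXiv:math/0401389.
\bibitem{SS} J. Salez and D. Shah, ``Belief propagation: an asymptotically optimal algorithm for the random assignment problem,'' \emph{Math. Oper. Res.}, vol.~34, 2009; arXiv:0902.0585.
\bibitem{CR} S. Chatterjee and S. Ray, ``On the stability of solutions to random optimization problems under small perturbations,'' arXiv:2410.21513.
\bibitem{AP} D. Aldous and A. G. Percus, ``Scaling and universality in continuous length combinatorial optimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, 2003.
\bibitem{PPR} A. Pagnani, G. Parisi, and M. Rati\'eville, ``Near optimal configurations in mean field disordered systems,'' arXiv:cond-mat/0307250.
\bibitem{Ber} Q. Berthet \emph{et al.}, ``Learning with differentiable perturbed optimizers,'' in \emph{Proc. NeurIPS}, 2020.
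\bibitem{MPZ} M. M\'ezard, G. Parisi, and R. Zecchina, ``Analytic and algorithmic solution of random satisfiability problems,'' \emph{Science}, vol.~297, 2002.
\bibitem{AC} A. Auffinger and D. Cable, ``Pemantle's min-plus binary tree,'' arXiv preprint, 2017.
\bibitem{AL} D. Aldous and R. Lyons, ``Processes on unimodular random networks,'' \emph{Electron. J. Probab.}, vol.~12, 2007.
\end{thebibliography}

\end{document}
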